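# A Second Picture Frees Junction Geometry from the Blur Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** A junction of filaments is recorded through a blur that is seldom known and may be wider than the observation window. Can its arms be counted, and their directions measured, without a model for that blur? Sarkar and Baichoo obtained the rate $n^{-1/2}$ for finite Gaussian mixtures. We show that one picture cannot support this rate in general. For a band-limited blur with tails of order $|x|^{-m}$, the minimax error in the plane has exact order $(\log\log n/\log n)^m$. For an unrestricted blur the directions are not identified.

A second picture restores the parametric rate. Suppose that two unknown straight-edge networks in general position are seen through the same blur, each in a fixed window. Their graphs, edge directions and relative vertex positions are then Lipschitz functions of the two observed laws, and the minimax error has order $n^{-1/2}$. The bound is uniform on a weak neighborhood of any compact set of analytic blurs. These neighborhoods cover an open dense set of probability measures, including measures with no density and no moments. For a centrally symmetric blur one picture of a junction suffices, uniformly through balanced crossings, and the axes can be read from an eigenvector without fitting the blur.

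**Keywords:** blind deconvolution; semiparametric estimation; Lipschitz stability; minimax rates; filament networks.

## 1 Introduction

Filaments cross and branch in pictures of cells, vessels and roads. Their reconstruction starts from the number of arms at each junction and the directions of those arms. Every recorded position carries a random error, whose law $k$ we call the blur.

Sarkar and Baichoo (2026) proved that the arms can be estimated from a fixed window at rate $n^{-1/2}$ when $k$ is a centered mixture of at most $J$ Gaussians, even where the mixture is not identified. Their proof uses curve selection in a finite-dimensional parameter space. For a blur at distance $\eta$ from their class, their bound acquires a term of order $\eta$ that does not decrease with $n$. Measured blurs have diffraction rings, coma and heavy tails, so it matters whether the rate comes from the geometry or from the blur model.

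A single ray shows both the difficulty and the remedy. If $q$ is the picture of a ray that leaves the origin in direction $a$, then $\partial_aq=k$. A nearby direction $a'$ can explain the same window with a blur that equals $\partial_{a'}q$ there. Now record a second ray, with direction $e$, through the same instrument. The two pictures satisfy

$$\partial_aq_1=\partial_eq_2. \tag{1}$$

The blur has disappeared, and the equation can be checked on any small open set.

We show that an equation of this kind determines whole networks stably. Differentiating once along every edge direction reduces a network to a distribution supported at its vertices. Two such distributions commute under convolution, which gives a relation between the pictures that involves only the windows. Since the relation holds for every blur, differences between blurs never have to be estimated.

**Contributions.**

- *The limit of one picture.* A small change of blur turns an arm without changing the observed law (Proposition 1). For band-limited blurs the directions are identified, at an exact logarithmic rate (Theorem 2).
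- *Stability from two pictures.* The geometry of two networks in general position is Lipschitz in the observed laws, uniformly over a weakly open set of blurs (Theorem 3, the main result). For planar junctions without opposite arms, the general-position condition is also necessary (Proposition 4).
- *Symmetric blurs.* One picture of a junction suffices, including balanced crossings, and its axes have an estimator that never fits the blur (Proposition 5 and Theorem 6).
- *Rates.* In both positive settings the minimax rate is $n^{-1/2}$, with no misfit term (Theorem 7).

**Outline.** Section 2 defines the model. Sections 3–6 state the results, and Sections 7 and 8 discuss earlier work and limitations. All proofs are in Appendix A.

## 2 Model and target

Fix $D\ge2$ and the window $U=[-1,1]^D$. Write $\partial_a=a\cdot\nabla$ and $\langle x\rangle=(1+|x|^2)^{1/2}$. For a unit vector $a$, let $\rho_a=\int_0^\infty\delta_{ra}\,dr$ and $\lambda_a=\rho_a+\rho_{-a}$.

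A *network* has distinct vertices $v_1,\dots,v_V$ in the interior of $U$, with $V\ge1$, pairwise nonparallel unit *axes* $a_1,\dots,a_L$, and finitely many distinct edges with positive weights. An edge is a segment between two vertices, a ray from a vertex, or a full line. Every edge is parallel to an axis, and every axis and vertex is used. No vertex is interior to an edge, but edges may cross elsewhere. The source $\mu$ is the weighted sum of the length measures on the edges.

The *imbalance* $b_{sl}$ is the weight leaving $v_s$ in direction $a_l$ minus the weight leaving it in direction $-a_l$. The vertex $v_s$ is *unbalanced* if some $b_{sl}\ne0$. An *exit direction* is the direction of a ray, or either direction of a full line.

A *junction* has one vertex $p$, and all its edges are rays, called arms. An arm $a$ is *unopposed* if $-a$ is not an arm.

**Observations.** A blur is any probability measure $k$ on $\mathbb R^D$. Put $q=k*\mu$. A picture consists of $n$ independent points with law

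$$\pi=q|_U\,/\,q(U).$$

The brightness of each picture is thus unknown. We compare laws in the Sobolev norm $\|\cdot\|=\|\cdot\|_{H^{-D}(\mathbb R^D)}$, which is bounded by a multiple of total variation. Each Fourier coefficient of the empirical law $\widehat\pi$ has variance at most $1/n$, so

$$\mathbb E\|\widehat\pi-\pi\|^2\le C/n. \tag{2}$$

**Target.** The *type* of a network lists the kind, axis and end vertices of every edge, and the direction $\pm a_l$ in which it leaves each end. A relabeling permutes vertices, axes and edges and may reverse axes.

Let $\theta$ denote one network or an ordered pair of networks. The loss is

$$d(\theta,\theta')=1\wedge\min\Big\{\sum|v'_s-v_s-u|+\sum|a'_l-a_l|\Big\}.$$

The sums run over all vertices and axes of $\theta$. The minimum runs over one translation $u$ and all relabelings that make the types agree, and $d=1$ if there is no such relabeling. Thus $d<1$ requires the correct graph and the correct arm count at every vertex. The translation is unavoidable, since it can be moved into the blur.

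**Assumptions.** (A1) The parameter $\theta$ lies in a *compact class* $\mathcal C$. This means finitely many types and, for each, a compact set of admissible vertices, axes, weights and base points of full lines.

(A2) The blur lies in $\mathcal K^\eta$, the set of all probability measures within Prokhorov distance $\eta$ of a weakly compact set $\mathcal K$ of analytic blurs. A blur is *analytic* if it has a density with $\|\partial^\alpha k\|_{L^1}\le C_k^{|\alpha|+1}\alpha!$ for all $\alpha$.

Analytic blurs include Student and Moffat densities, by Cauchy's estimates. They include all band-limited densities, by Bernstein's inequality, and hence the point-spread function of any finite aperture with any aberration. They also include a Gaussian convolved with an arbitrary law, so they are weakly dense. For example, $\mathcal K$ may consist of all Gaussian mixtures, finite or not, with bounded means and with covariance eigenvalues in a compact subinterval of $(0,\infty)$.

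## 3 What one picture cannot see

Convolution with $\partial_a\rho_{a'}$ sends $\rho_a$ to $\rho_{a'}$. In the plane it sends any other arm $\rho_e$, $e\ne-a$, to a combination of $\rho_e$ and $\rho_{a'}$. So it turns one arm and reweights the rest. Inside a window this signed kernel can be absorbed into a positive blur.

**Proposition 1 (A blur can turn an arm).** *Let $D=2$, let $\mu$ be a junction with an unopposed arm, and let $\mathcal O$ be a nonempty weakly open set of blurs. For every small $t>0$ there is a junction $\mu'$, with that arm turned by the angle $t$ and the weights changed by $O(t)$, such that $\mu$ and $\mu'$ give the same law under two blurs in $\mathcal O$.*

For band-limited blurs the window determines the whole picture, but very unstably. Fix $m>2$ and $\Omega,M>0$. Let $\mathcal K_m$ be the set of probability densities on $\mathbb R^2$ with Fourier transform supported in $\{|\xi|\le\Omega\}$ and with $k(x)\le M\langle x\rangle^{-m}$. It is a weakly compact set of analytic blurs. The Airy pattern has $m=3$.

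**Theorem 2 (The rate from one picture).** *Let $\mathcal C$ be a compact class of planar junctions that contains a neighborhood, within its type, of a junction with an unopposed arm. If $M\ge M_0(\Omega,m)$, then as $n\to\infty$,*

$$\inf_{\widehat\theta}\ \sup_{\theta\in\mathcal C,\ k\in\mathcal K_m}\mathbb E\,d(\widehat\theta,\theta)\ \asymp\ \Big(\frac{\log\log n}{\log n}\Big)^{m}.$$

The data can be extrapolated to distance $R\asymp\log n/\log\log n$ and no further. Hiding a turn $t$ up to that distance changes the blur by order $t$ along the arm. The tail bound allows this when $t\lesssim R^{-m}$.

## 4 Stability from a second picture

For a network define the homogeneous polynomials

$$Q(z)=\prod_l a_l\cdot z,\qquad P_s(z)=\sum_l b_{sl}\prod_{j\ne l}a_j\cdot z.$$

Restriction to the hyperplanes $a_l^\perp$ shows that $P_s$ determines the imbalances at $v_s$. In particular, $P_s\neq0$ exactly when $v_s$ is unbalanced. Since $\partial_a\rho_{\pm a}=\pm\delta_0$,

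$$Q(\partial)\mu=\nu:=\sum_sP_s(\partial)\delta_{v_s}. \tag{3}$$

Write $\widetilde E(z)=\langle E,e^{-z\cdot x}\rangle$ for the Laplace transform, so that $\widetilde\nu(z)=\sum_sP_s(z)e^{-v_s\cdot z}$.

Two networks seen through one blur satisfy

$$\nu_2*Q_1(\partial)q_1=\nu_1*Q_2(\partial)q_2, \tag{4}$$

because both sides equal $k*\nu_1*\nu_2$. This extends (1). Near the origin it uses the pictures only near the reflected vertices $-v_s$, which lie inside the window.

Call the pair *transversal* if all its vertices are unbalanced and the following hold.

- **(T1)** No difference of two distinct vertices of one network is parallel to such a difference in the other.
- **(T2)** If $a$ is an exit direction of one network, then $a$ is not an exit direction of the other, and the other's $\widetilde\nu$ does not vanish identically on $a^\perp$.

Condition (T1) is empty for junctions, and (T2) is empty for bounded networks. When $a$ is parallel to no edge of the other network, (T2) says that the projection of that network along $a$ is not a sum of uniformly bright full lines. Both conditions are open. Any two networks with unbalanced vertices satisfy them after almost every small rotation of one of the two.

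**Theorem 3 (Two pictures determine both networks).** *Let $\mathcal C$ be a compact class of transversal pairs and $\mathcal K$ a weakly compact set of analytic blurs. There are $\eta>0$ and $C<\infty$ such that, for all $\theta,\theta'\in\mathcal C$ and $k,k'\in\mathcal K^\eta$,*

$$d(\theta,\theta')\le C\big(\|\pi_1-\pi_1'\|+\|\pi_2-\pi_2'\|\big). \tag{5}$$

*Suppose also that in every pair some $P_{1s}$ is coprime to some $P_{2t}$. Then (5) still holds when the sums defining $d$ include the differences of the imbalance arrays, each network's array being scaled to unit length.*

For junctions without opposite arms, the last statement recovers the relative weights. The blur may be much wider than the window, so no edge needs to be visibly resolved. No term in $\eta$ appears in (5), although $\mathcal K^\eta$ contains every sufficiently small contamination of every blur in $\mathcal K$.

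**Why the relation is rigid.** Insert the pictures of $\theta$ into the relation (4) of a nearby $\theta'$. The result is $k*T$, where $T$ depends on the networks alone. If (5) failed, a rescaled limit $T_*$ would be annihilated near the origin by an analytic blur, and this forces $T_*=0$. The unbounded part of $T_*$ then fixes the exit directions, and its highest-order part fixes the vertices. Only the limiting blur has to be analytic, which is why a whole weak neighborhood is covered.

**Proposition 4 (Transversality is needed).** *Consider a pair of planar junctions, neither with two opposite arms, that is not transversal. Let $\mathcal O$ be a nonempty weakly open set of blurs. Every neighborhood of the pair contains $\theta,\theta'$ with $d(\theta,\theta')>0$ that give the same two laws under some $k,k'\in\mathcal O$.*

## 5 A symmetric blur supplies its own second picture

Suppose that $k$ is invariant under $x\mapsto-x$. An arm and its reflection through the vertex form a full line, which $Q(\partial)$ annihilates. Every junction therefore satisfies

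$$Q(\partial)\{q(p+\cdot)+q(p-\cdot)\}=0. \tag{6}$$

In this section $\mathcal C$ is a compact class of junctions, possibly balanced, and $\mathcal K$ is a weakly compact set of symmetric analytic blurs.

Let $U_0$ be a compact subset of the interior of $U$ that contains all vertices of the class. Fix a test function $\zeta$, equal to one near $0$, with $U_0\pm\operatorname{supp}\zeta$ in the interior of $U$. For $p'\in U_0$ and a real homogeneous polynomial $Q'$ of degree $L$, define the residual

$$\mathcal R(Q',p';\pi)=\big\|\zeta\,Q'(\partial)\{\pi(p'+\cdot)+\pi(p'-\cdot)\}\big\|_{H^{-D-L}}.$$

Polynomials carry the Euclidean norm and inner product of their coefficients.

**Proposition 5 (The reflected picture determines the axes).** *There are $\eta>0$ and $C<\infty$ with the following property. Take a junction in $\mathcal C$ with $L$ axes and a symmetric $k\in\mathcal K^\eta$. Write $Q'=\gamma Q+G$ with $G\perp Q$. Then, for all $p'\in U_0$,*

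$$|G|+|\gamma P|\,|p-p'|\le C\,\mathcal R(Q',p';\pi). \tag{7}$$

For known $L$, minimize $\mathcal R(Q',p';\widehat\pi)$ over $p'\in U_0$ and $|Q'|=1$. At each $p'$ this is a smallest-eigenvector problem, and no blur appears in it. By (6) the minimum is at most $C\|\widehat\pi-\pi\|$. By (7) every minimizer is then within $C\|\widehat\pi-\pi\|$ of a multiple of $Q$, whose linear factors are the axes.

**Theorem 6 (One picture under a symmetric blur).** *There are $\eta>0$ and $C<\infty$ such that, for all $\theta,\theta'\in\mathcal C$ and all symmetric $k,k'\in\mathcal K^\eta$,*

$$d(\theta,\theta')+|b|\,|p-p'|\le C\|\pi-\pi'\|,$$

*where $b$ is the imbalance vector of $\theta$.*

The count and the directions thus stay stable as a crossing becomes balanced.

A mirror symmetry can also be used. If $k$ is invariant under the reflection $O$ in a coordinate hyperplane, a reflected picture of a network $\mu$ is a picture of $O\mu$. Theorem 3 then applies whenever $(\mu,O\mu)$ is transversal.

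## 6 Rates

**Theorem 7 (Parametric rate).** *In the setting of Theorem 3 or Theorem 6, a measurable minimum-distance estimator from $n$ points per picture satisfies*

$$\sup_{\theta,k}\mathbb E\,d(\widehat\theta,\theta)\le Cn^{-1/2}.$$

*If $\mathcal C$ contains all small rotations of one of its members, the minimax risk is also at least $cn^{-1/2}$ for large $n$.*

For planar junctions with an unopposed arm, the results are as follows.

| Data | Blur in $\mathcal K_m$ | Blur in $\mathcal K_m^\eta$, small $\eta>0$ |
|---|---|---|
| One picture | $\Theta\big((\log\log n/\log n)^m\big)$ | not identified |
| Two transversal pictures | $O(n^{-1/2})$ | $\Theta(n^{-1/2})$ |
| One picture, symmetric blur | $O(n^{-1/2})$ | $\Theta(n^{-1/2})$ |

## 7 Related work

**Junctions.** The window model and the idea of reading an arm from its far field come from Sarkar and Baichoo (2026). Theorem 2 shows that their rate does not extend to compact analytic classes in general. Theorems 3 and 6 recover it without a finite-dimensional blur. Zhao and Ni (2026a,b) recover tangent rays and curvature from score fields under Gaussian smoothing.

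**Multichannel blind deconvolution.** Eliminating a common factor by commutativity is the cross-relation method of Xu et al. (1995). Harikumar and Bresler (1999) developed it for images. Those works treat finite filters on a lattice, where coprimality gives identifiability. Here the networks play the role of the filters. Their positions and directions are continuous unknowns, and their rays are unbounded. The factorization of exponential sums that we use goes back to Ritt (1927). Bonhomme (2012) gives a general scheme for moment conditions that eliminate a nonparametric nuisance.

**Symmetry and unknown noise.** Symmetry identifies certain location mixtures of an unknown density (Bordes et al., 2006; Hunter et al., 2007) and permits root-$n$ estimation (Butucea and Vandekerkhove, 2014). Gassiat et al. (2022) and Capitao-Miniconi et al. (2023) instead assume independent blocks of noise coordinates. All of these observe the law without truncation to a window. Annihilating superposed oriented patterns by a product of directional derivatives, and finding that product as an eigenvector, is known in orientation analysis (Aach et al., 2006). The reflection in (6) makes this device exact for blurred half-lines.

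**Extrapolation.** The instability of extrapolating band-limited functions is classical (Landau, 1986). Theorem 2 combines it with the positivity and the tails of the blur.

## 8 Discussion

With one picture and no symmetry, the parametric rate depends on the blur model. A second unknown scene can replace that model, because it gives an exact equation inside the window.

The results have limits. The constants and the radius $\eta$ come from compactness and are not explicit. The estimator of Theorem 7 is a global search. Edges are straight, and each window contains all vertices of its network. A compact class keeps distinct axes apart, so opposite arms are allowed but nearly opposite arms are not covered uniformly. We use positions rather than counts on a fixed grid. Within finite Gaussian mixtures, the theorem of Sarkar and Baichoo is free of these last two restrictions.

## Appendix A: Proofs

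Constants $c,C>0$ may change from line to line, and $B_R$ is the ball of radius $R$ about the origin. For polynomials of bounded degree, $|PP'|\asymp|P||P'|$. Sequence indices are suppressed.

### A.1 Limits and the far field

**Analyticity.** Networks in a compact class give uniformly bounded mass to unit balls. For analytic $k$, it follows that $\|\partial^\alpha q\|_{L^1(B)}\le C^{|\alpha|+1}\alpha!$ on every unit ball $B$. Sobolev embedding gives a bound of the same form in the supremum norm. Hence $k$, $q$ and their convolutions with compactly supported distributions are real-analytic.

**Limits.** If $k\to k_*$ weakly and continuous functions $f\to f_*$ locally uniformly with a common bound, then tightness gives

$$\int f\,dk\to\int f_*\,dk_*. \tag{8}$$

Take any sequence of models with $\eta\to0$. Along a subsequence the type is fixed, the parameters converge, and $k\to k_*\in\mathcal K$. By (8), $q\to q_*$ vaguely. The limit is a nonzero analytic density, so $q(U)\to q_*(U)>0$.

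Thus for small $\eta$ the masses $q(U)$ are bounded above and away from zero. When convenient we rescale the weights of each network so that $q(U)=1$. This changes neither the law nor the loss $d$.

**The far field.** For a test function $\varphi$, a blur $k$ and unit vectors $a,e$,

$$\lim_{R\to\infty}(k*\varphi*\rho_e)(x+Ra)=\begin{cases}(k*\varphi*\lambda_a)(x),&e=a,\\0,&e\ne a.\end{cases} \tag{9}$$

This is immediate for a point mass $k$. The general case follows by dominated convergence, since $\varphi*\rho_e$ is bounded.

**Lemma 8 (Analytic blurs annihilate no sum of rays).** *Let $T=E_0+\sum_aE_a*\rho_a$, with finitely many distinct unit vectors $a$ and compactly supported distributions $E_0,E_a$. Suppose that $k$ is analytic and $k*T$ vanishes on a nonempty open set. Then $\widetilde E_a=0$ on $a^\perp$ for every $a$, and $T=0$.*

*Proof.* By analyticity $k*T=0$ everywhere. Convolve with a test function $\varphi$ of integral one and apply (9). The integrable function $k*E_a*\varphi$ then has zero integral on every line parallel to $a$. Hence $\widetilde k\widetilde E_a\widetilde\varphi=0$ on $ia^\perp$. The first and third factors are nonzero near $0$, and $\widetilde E_a$ is entire. So $\widetilde E_a$ vanishes on the whole complex hyperplane $a\cdot z=0$.

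It follows that $E_a*\lambda_a=0$. Thus $E_a*\rho_a=-E_a*\rho_{-a}$ is supported in the intersection of two opposite half-cylinders, which is bounded. So $T$ has compact support. Now $\widetilde k\widetilde T=0$ on $i\mathbb R^D$ makes the entire function $\widetilde T$ vanish. ∎

### A.2 Identification

**Lemma 9 (Identification under analytic blurs).** *Let $(\mu_1,\mu_2)$ and $(\mu_1',\mu_2')$ be transversal and let $k,k'$ be analytic. If $k*\mu_i=k'*\mu_i'$ on $U$ for $i=1,2$, then there is one vector $u$ with $\mu_i'=\delta_u*\mu_i$ for both $i$. The types agree after relabeling.*

*Proof.* The equalities extend to $\mathbb R^D$. Apply $(Q_iQ_i')(\partial)$ and use (3). With $F_i=\widetilde\nu_i/Q_i$, we get $\widetilde kF_i=\widetilde k'F_i'$ on $i\mathbb R^D$, away from finitely many hyperplanes. Since $\widetilde k$ and $\widetilde k'$ are nonzero near $0$,

$$F_1F_2'=F_1'F_2. \tag{10}$$

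Let $\Lambda$ be the additive group generated by all the vertices. It is free of finite rank. Distinct exponentials are linearly independent over the field $\mathbb C(z)$ of rational functions. So the finite sums $\sum_{v\in\Lambda}r_v(z)e^{-v\cdot z}$ with rational coefficients form a Laurent polynomial ring over that field. This ring has unique factorization, and its units are the nonzero one-term sums.

The Newton polytope of such a sum is the convex hull of its exponents $v$. Newton polytopes add under multiplication, because the extreme terms in a generic direction multiply. Every edge of a summand is parallel to an edge of the sum, because the normal fan of the sum refines that of the summand.

A common nonunit factor of $F_1$ and $F_2$ would therefore give their polytopes parallel edges, contrary to (T1). So $F_1,F_2$ are coprime, and likewise $F_1',F_2'$. By (10),

$$F_i'=r(z)e^{-u\cdot z}F_i,\qquad i=1,2,$$

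for one rational function $r$ and one vector $u$.

All coefficients $P_s/Q$ are homogeneous of degree $-1$, so $r$ is homogeneous of degree $0$. Also $\widetilde k=re^{-u\cdot z}\widetilde k'$ on $i\mathbb R^D$ wherever $r$ is defined, by continuity from the dense set where $F_1\ne0$. Letting $z\to0$ along lines gives $r=1$. Hence $k=\delta_u*k'$ and $k'*(\delta_u*\mu_i-\mu_i')=0$. Lemma 8 gives $\mu_i'=\delta_u*\mu_i$.

The vertices are unbalanced, so they are exactly the exponents of $F_i$. The vertices on any line cut it into intervals, and the edges in that line are the intervals of positive mass. Thus the types agree. ∎

### A.3 Proof of Theorem 3

Put $\Delta=\|\pi_1-\pi_1'\|+\|\pi_2-\pi_2'\|$. If (5) fails for every $\eta$ and $C$, there is a sequence with $\eta\to0$, $d>0$ and $\Delta/d\to0$.

*A common limit.* Pass to a subsequence as in A.1 and rescale all window masses to one. Since $\Delta\to0$, Lemma 9 applies to the two limits. Relabel so that the types agree.

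Translate both unprimed networks by $v'_{11}-v_{11}$, and translate $k$ by the opposite vector. This changes neither $q_i$ nor $d$. Now $v_{11}=v'_{11}$, the primed and unprimed networks have the same limit, and $k$ tends to an analytic blur $k_*$.

*Eliminating the second blur.* Define

$$T=\nu_2'*Q_1'(\partial)\mu_1-\nu_1'*Q_2'(\partial)\mu_2.$$

The primed pictures satisfy their own relation (4), so

$$k*T=\nu_2'*Q_1'(\partial)(q_1-q_1')-\nu_1'*Q_2'(\partial)(q_2-q_2').$$

The points $-v'_{is}$ stay a fixed distance from $\partial U$. For each test function $\varphi$ supported in a small fixed ball about $0$, it follows that

$$(k*T*\varphi)(0)=O(\Delta). \tag{11}$$

*Rescaling.* For a vertex $s$ of the first network and a vertex $t$ of the second, put

$$A_{st}=P_{1s}P'_{2t},\quad A'_{st}=P'_{1s}P_{2t},\quad x_{st}=v_{1s}+v'_{2t},\quad x'_{st}=v'_{1s}+v_{2t}.$$

By (3),

$$T=\sum_{s,t}\big\{A_{st}(\partial)\delta_{x_{st}}-A'_{st}(\partial)\delta_{x'_{st}}\big\}+\nu_2'*(Q_1'-Q_1)(\partial)\mu_1-\nu_1'*(Q_2'-Q_2)(\partial)\mu_2.$$

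Let

$$\varepsilon=\sum_{i,l}|a'_{il}-a_{il}|+\sum_{s,t}\big(|x_{st}-x'_{st}|+|A_{st}-A'_{st}|\big).$$

We have $x_{st}-x'_{st}=(v'_{2t}-v_{2t})-(v'_{1s}-v_{1s})$ and $v_{11}=v'_{11}$. So these differences control all vertex displacements, and $d\le C\varepsilon$. In particular $\varepsilon>0$ and $\Delta/\varepsilon\to0$.

Along a further subsequence, $(a'-a)/\varepsilon$, $(x-x')/\varepsilon$ and $(A-A')/\varepsilon$ tend to limits $\dot a$, $\dot x$ and $\dot A$, **not all zero**. Also $(Q_i'-Q_i)/\varepsilon\to\dot Q_i$. In the next display and the two steps after it, undotted symbols denote limiting values. The limit of $T/\varepsilon$ is

$$T_*=\sum_{s,t}\big\{\dot A_{st}(\partial)-(\dot x_{st}\cdot\partial)A_{st}(\partial)\big\}\delta_{x_{st}}+\nu_2*\dot Q_1(\partial)\mu_1-\nu_1*\dot Q_2(\partial)\mu_2.$$

The functions $\varphi*T/\varepsilon$ converge locally uniformly. They have a common bound, since the networks give bounded mass to unit balls. By (8) and (11), $k_**T_*$ vanishes near $0$. So Lemma 8 applies to $T_*$.

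*Exit directions.* Let $a=\pm a_{1l}$ be an exit direction of $\mu_1$. By (T2) it is not one of $\mu_2$. The coefficient of $\rho_a$ in $T_*$ is therefore $\nu_2*\dot Q_1(\partial)\sigma$, where $\sigma$ is a nonzero positive measure with finite support. Lemma 8 gives $\widetilde\nu_2\dot Q_1\widetilde\sigma=0$ on $a^\perp$.

On this hyperplane $\widetilde\sigma>0$, and the analytic function $\widetilde\nu_2$ is not identically zero, by (T2). Hence

$$0=\dot Q_1(z)=(\dot a_{1l}\cdot z)\prod_{j\ne l}a_{1j}\cdot z,\qquad z\in a^\perp.$$

So $\dot a_{1l}$ is parallel to $a$. It is also orthogonal to $a$, since the axes are unit vectors. Thus $\dot a_{1l}=0$. The same argument treats the exit directions of $\mu_2$.

*Vertices.* Lemma 8 also gives $T_*=0$. Apply $(Q_1Q_2)(\partial)$ and take Laplace transforms. The points $x_{st}$ are distinct by (T1), so for each $s,t$,

$$Q_1Q_2\big\{\dot A_{st}-(\dot x_{st}\cdot z)A_{st}\big\}+(\dot Q_1Q_2-Q_1\dot Q_2)A_{st}=0. \tag{12}$$

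Every term is homogeneous, and the term containing $\dot x_{st}$ has degree one higher than the others. Since $A_{st}=P_{1s}P_{2t}\ne0$, we get $\dot x_{st}=0$. All vertex displacements are therefore $o(\varepsilon)$.

An axis that carries no exit direction is the direction of a segment between two vertices, so it too has $\dot a=0$. Hence $\dot Q_1=\dot Q_2=0$, and (12) gives $\dot A=0$. All the dotted limits vanish, a contradiction. This proves (5).

*Imbalances.* For the last statement it suffices to prove $d\le C\varepsilon$ for the enlarged loss, since the rest of the argument is unchanged. Choose $s,t$ for which the limiting $P_{1s},P_{2t}$ are coprime. Consider the map $(X,Y)\mapsto P_{1s}Y-XP_{2t}$ on pairs of homogeneous polynomials with the degrees of $(P_{1s},P_{2t})$.

In the limit its kernel has dimension one. Along the sequence its kernel contains $(P_{1s},P_{2t})$, so it is uniformly bounded below on the orthogonal complement of that vector. Since $A_{st}-A'_{st}=O(\varepsilon)$,

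$$(P'_{1s},P'_{2t})=\gamma(P_{1s},P_{2t})+O(\varepsilon),\qquad\gamma\to1.$$

Varying one index at a time in $A-A'=O(\varepsilon)$ gives $P'=\gamma P+O(\varepsilon)$ at every vertex. The linear map from imbalances to $P$ is injective and depends smoothly on the axes. So $b'=\gamma b+O(\varepsilon)$, as required. ∎

### A.4 Proofs of Proposition 5 and Theorem 6

*Proof of Proposition 5.* Let $\mu^+$ be the junction moved to the origin, let $\mu^-$ be its reflection, and put $u=p'-p$. Reflection reverses the imbalances, so $Q(\partial)\mu^\pm=\pm P(\partial)\delta_0$. As $k$ is symmetric,

$$Q'(\partial)\{q(p'+\cdot)+q(p'-\cdot)\}=k*T,$$

$$T=G(\partial)(\delta_{-u}*\mu^++\delta_u*\mu^-)+\gamma P(\partial)(\delta_{-u}-\delta_u).$$

Suppose that (7) fails. By homogeneity in $Q'$, there is a sequence with $\eta\to0$, $|G|+|\gamma P||u|=1$ and $\mathcal R\to0$. Pass to a subsequence on which the model and $u$ converge, $G\to G_*$ and $\gamma|u|P\to P_*$. Then $|G_*|+|P_*|=1$.

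We may also assume that $(\delta_{-u}-\delta_u)/|u|$ tends to a nonzero compactly supported distribution $E$, which is a directional derivative of $2\delta_0$ if $u\to0$. If $u=0$ throughout, then $P_*=0$ and we take $E=\delta_0$.

With limiting values of $u$ and $\mu^\pm$, the limit of $T$ is

$$T_*=G_*(\partial)(\delta_{-u}*\mu^++\delta_u*\mu^-)+P_*(\partial)E.$$

By (8), $k_**T_*=0$ near the origin. For each axis $a_l$, the coefficient of $\rho_{a_l}$ is $G_*(\partial)$ applied to a nonzero positive measure with finite support. Lemma 8 makes $G_*$ vanish on every $a_l^\perp$.

So $G_*$ is a scalar multiple of the limiting $Q$. It is also orthogonal to it, and hence $G_*=0$. Now $T_*=0$ gives $P_*\widetilde E=0$, so $P_*=0$, a contradiction. ∎

*Proof of Theorem 6.* Take a failing sequence, with $\eta\to0$ and with $\Delta=\|\pi-\pi'\|$ of smaller order than the left side. After rescaling, the two limiting pictures agree on $U$ and hence everywhere. By (9) the limiting junctions have the same arms. So the types agree, and $a_l'-a_l\to0$ after relabeling.

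Write the primed polynomial as $Q'=\gamma Q+G$ with $G\perp Q$. Then $\gamma\to1$. By (6), $\mathcal R(Q',p';\pi')=0$, so $\mathcal R(Q',p';\pi)\le C\Delta$. Since $|P|\asymp|b|$, Proposition 5 gives $|G|+|b||p-p'|\le C\Delta$.

On $a_l^\perp$ we have $G=(a_l'\cdot z)\prod_{j\ne l}a_j'\cdot z$, and the product over $j\ne l$ has norm bounded below there. So $|a_l'-a_l|\le C|G|$. The left side is therefore $O(\Delta)$, a contradiction. ∎

### A.5 Proof of Theorem 7

*Upper bound.* Probability measures on $U$ form a compact set in $\|\cdot\|$. Choose a finite $1/n$-net of the model laws, or pairs of laws, and return the parameter of the net point nearest to the data. Its distance from the truth is at most twice the empirical error plus $1/n$. Now use (2) and the stability bound.

*Lower bound.* We use the two-point inequality (Tsybakov, 2009). If two models at distance $d$ give samples at total variation distance $\tau$, then every estimator has risk at least $d(1-\tau)/4$ under one of them.

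Mix a member of $\mathcal K$ with a small amount of a centered Gaussian. This gives a positive analytic blur in $\mathcal K^{\eta/2}$, symmetric when required. Rotate this blur and the given member of $\mathcal C$ together by an angle $t$, in a plane that contains an axis. For small $t$ the model is admissible and lies at distance at least $c|t|$.

Its pictures are rotations of fixed smooth positive functions. So the Kullback–Leibler divergence between the samples is $O(nt^2)$. Take $t=c'n^{-1/2}$ with $c'$ small and apply Pinsker's inequality. ∎

### A.6 Turning an arm

Here $D=2$. Fix $m>2$ and a smooth probability density $\kappa$ with $\kappa\asymp\langle x\rangle^{-m}$ and $|\nabla\kappa|\le C\langle x\rangle^{-m-1}$.

**Lemma 10 (Absorbing a turn).** *Let $a,a'$ be unit vectors with $|a-a'|\le t$. Let $\mu=\delta_p*\sum_ew_e\rho_e$ be a junction whose arms are not parallel to $a'$ and satisfy $|e+a'|\ge c_0>0$. Write $a=\alpha_ea'+\beta_ee$ and put*

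$$\mu'=\delta_p*\sum_ew_e(\alpha_e\rho_e+\beta_e\rho_{a'}).$$

*For every $R\ge2$ there is a function $\kappa'$ with*

$$\kappa'*\mu=\kappa*\mu'\ \text{ on }B_R,\qquad|\kappa'-\kappa|\le CtR^m\kappa.$$

*Here $C$ depends only on $\kappa$, $m$ and $c_0$. One $\kappa'$ serves any two such junctions.*

*Proof.* Put $f(x)=\int_0^\infty(a-a')\cdot\nabla\kappa(x-ra')\,dr$. Then $|f|\le Ct$ and $\kappa+f=\int_0^\infty\partial_a\kappa(\cdot-ra')\,dr$. Since $|ra'+se|\ge c_0(r+s)/2$ for $r,s\ge0$, Fubini's theorem gives

$$(\kappa+f)*\rho_e=\int_0^\infty\!\!\int_0^\infty(\alpha_e\partial_{a'}+\beta_e\partial_e)\kappa(\cdot-ra'-se)\,dr\,ds=\kappa*(\alpha_e\rho_e+\beta_e\rho_{a'}).$$

Thus $(\kappa+f)*\mu=\kappa*\mu'$. On $B_R$ the left side uses $f$ only on $S=B_R-\operatorname{supp}\mu$. Put $\kappa'=\kappa+f1_S$, taking the union of the two sets $S$ when there are two junctions.

A point of $S$ has the form $x=y-se$ with $|y|\le2R$ and $s\ge0$. If $|x|\ge C_1R$ with $C_1$ large, then $|x-ra'|\ge c(|x|+r)$, and so $|f(x)|\le Ct\langle x\rangle^{-m}$. If $|x|<C_1R$, then $|f(x)|\le Ct\le CtR^m\kappa(x)$. ∎

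*Proof of Proposition 1.* Choose $\kappa\in\mathcal O$ as a mixture of a smooth compactly supported density and a small multiple of $\langle x\rangle^{-3}$. Let $a$ be the unopposed arm, turn it by $t$ to get $a'$, and take $R=2$.

For $e=a$ we have $(\alpha_e,\beta_e)=(0,1)$. For the other arms, $(\alpha_e,\beta_e)=(1,0)+O(t)$. So $\mu'$ is the required junction. For small $t$, the function $\kappa'$ is positive and its normalization lies in $\mathcal O$. Normalization does not affect the window law. ∎

*Proof of Proposition 4.* Condition (T2) fails for an arm $a$ of, say, $\mu_1$. If $a$ is also an arm of $\mu_2$, apply the preceding construction to both junctions.

Otherwise $\widetilde\nu_2=0$ on $a^\perp$. Then $-a$ is not an arm of $\mu_2$ either, since it would give a nonzero imbalance along $a$. With $a_\perp$ a unit normal to $a$, the vanishing reads $\sum_ew_e/(e\cdot a_\perp)=0$, summed over the arms of $\mu_2$.

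Replace the arm $a$ of $\mu_1$ by a nearby direction $\bar a$, and use Lemma 10 to turn $\bar a$ back to $a$. For the arms of $\mu_2$ we have $\beta_e=(\bar a\cdot a_\perp)/(e\cdot a_\perp)$, so $\sum_ew_e\beta_e=0$. The second junction gains no arm and is only slightly reweighted. The pairs before and after the turn have the same laws, under blurs that lie in $\mathcal O$ when $\bar a$ is close to $a$. ∎

### A.7 Proof of Theorem 2

**Upper bound.** We show that, for large integers $N$,

$$\|\pi-\pi'\|\le N^{-4N}\quad\Longrightarrow\quad d(\theta,\theta')\le CN^{-m}. \tag{13}$$

This suffices. By (2), the law fitted in A.5 is within $3n^{-1/4}$ of the truth outside an event of probability $O(n^{-1/2})$. We can then take $N\asymp\log n/\log\log n$.

*Extrapolation.* Rescale both window masses to one and put $F=q-q'$. This function is bounded and band-limited. By Bernstein's inequality, its $j$th derivative in any unit direction is at most $C\Omega^j$.

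Mollification at scale $h\le1/2$ gives $|F|\le Ch+Ch^{-3}\|\pi-\pi'\|$ on $B_{1/2}$. With $h=N^{-N}$ this is at most $CN^{-N}$.

On each line through $0$, the Taylor polynomial of $F$ of degree $N-1$ has remainder at most $C(\Omega|x|)^N/N!$. So the polynomial is at most $(C/N)^N$ on $[-1/2,1/2]$. By Chebyshev's growth bound, its maximum on $[-2R,2R]$ is larger by a factor of at most $(8R)^N$. For $R=cN$ with $c$ small, we obtain

$$|q-q'|\le2^{-N}\quad\text{on }B_{2R}. \tag{14}$$

*Matching the arms.* For an arm $a$ of $\mu$ with weight $w$ and unit normal $a_\perp$, define the profile

$$f(y)=w\int_{\mathbb R}k(ya_\perp-p+ra)\,dr.$$

It has integral $w\ge c$ and satisfies $f(y)\le C\langle y\rangle^{1-m}$. As $m>2$, there are constants $c_1,C_1$ and a point $|y_0|\le C_1$ such that $f(y_0)\ge c_1$, while $f\le c_1/2$ outside $[-C_1,C_1]$.

In a narrow fixed cone about $a$, and for $R/2\le|x|\le2R$, the other arms and the backward half-line are at distance at least $cR$. Hence, in that region,

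$$q(x)=f(a_\perp\cdot x)+O(R^{1-m}). \tag{15}$$

By (14) and (15), $q'(Ra+y_0a_\perp)\ge c_1/2$. But $q'(x)\le C\langle\operatorname{dist}(x,\operatorname{supp}\mu')\rangle^{1-m}$. So $\mu'$ has an arm $a'$ with $|a'-a|\le C/R$. The same holds with the models exchanged. Since distinct axes are uniformly separated, the types agree.

*Directions.* For $|y|\le C_1$, compare the points $x=Ra+ya_\perp$ and $x+(R/2)a'$. The primed profile takes the same value at both. Using (14), and (15) for each model, we find

$$|f(y+\tau)-f(y)|\le CR^{1-m},\qquad\tau=(R/2)\,a_\perp\cdot a'.$$

If $\tau\ne0$, then at most $2C_1/|\tau|+1$ steps of size $\tau$ lead from $y_0$ out of $[-C_1,C_1]$. Therefore $c_1/2\le C(2C_1/|\tau|+1)R^{1-m}$. For large $R$ this gives $|\tau|\le CR^{1-m}$, so $|a'-a|\le CR^{-m}$. This proves (13).

**Lower bound.** We smooth the construction of Lemma 10 and then correct the resulting error inside the window.

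Fix a Schwartz probability density $\omega\le\omega(0)$ with band limit $\Omega/3$. The normalized squared modulus of the Fourier transform of a narrow nonnegative bump will do. Call a family of functions indexed by $N$ *negligible* if every Schwartz seminorm is $O(N^{-j})$ for every $j$. For a family with a fixed band limit it suffices to check weighted supremum norms, because each derivative is a convolution with a fixed Schwartz function.

*A flat band-limited cutoff.* Put $g(x)=\omega(x/2N)/\omega(0)\in[0,1]$ and

$$\chi=\sum_{j=N}^{2N}\binom{2N}{j}g^j(1-g)^{2N-j}.$$

Then $\chi$ has band limit $\Omega/3$, and $0\le\chi\le\min\{1,(4g)^N\}$. Since $g(x)\le CN/|x|$, we can fix $R=C_2N$ such that

$$\chi(x)\le\min\big\{1,(R/4|x|)^N\big\}. \tag{16}$$

Every term of the complementary binomial sum $1-\chi$ contains $(1-g)^{N+1}$, and $1-g\le C/N^2$ on $2U$. So for each fixed $\alpha$,

$$|\partial^\alpha(1-\chi)|\le C_\alpha N^{|\alpha|}4^N(C/N^2)^{N-|\alpha|}=O(N^{-N})\quad\text{on }2U. \tag{17}$$

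*Smoothing.* Let $\mu$ be the given junction and take $\kappa\propto\langle x\rangle^{-m}$. Use Lemma 10 to turn the unopposed arm by $t=cR^{-m}$, with $c$ so small that $|\kappa'-\kappa|\le\kappa/4$. For large $N$ the resulting $\mu'$ lies in $\mathcal C$, at distance at least $c'N^{-m}$ from $\mu$.

Put $k_0=\omega*\kappa\asymp\langle x\rangle^{-m}$ and $k_1=\omega*\kappa'$, so that $|k_1-k_0|\le k_0/4$. Define

$$F=k_0*\mu'-k_1*\mu=\omega*(\kappa*\mu'-\kappa'*\mu).$$

The function in parentheses is uniformly bounded and vanishes on $B_R$. So $F$ is uniformly bounded, has band limit $\Omega/3$, and is $O(N^{-j})$ on $B_{R/2}$ for every $j$. By (16), $\chi F$ is negligible.

*Correction.* The vertex polynomial $P$ of $\mu$ is nonzero, since an arm is unopposed. Every nonzero constant-coefficient differential operator has a tempered fundamental solution (Hörmander, 1958). Let $E$ be a real one for $P(\partial)$, and put

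$$G=\delta_{-p}*E*(\chi F),\qquad h=Q(\partial)(\chi G).$$

Then $\nu*G=\chi F$. For one fixed $r$ and every $j$, we have $|G(x)|\le C_jN^{-j}\langle x\rangle^r$. By (16), $\chi G$ and $h$ are negligible, and both have band limit $\Omega$. By (3),

$$h*\mu-F=(\chi-1)F+\nu*\{(\chi-1)G\}.$$

This is $O(N^{-N})$ on $U$, by (17).

For large $N$, the function $k_2=k_1+h$ satisfies $|k_2-k_0|\le k_0/2$. Hence $k_0$ and $k_2/\int k_2$ both belong to $\mathcal K_m$ once $M\ge M_0:=3\sup\langle x\rangle^mk_0(x)$. On $U$,

$$k_2*\mu-k_0*\mu'=h*\mu-F=O(N^{-N}).$$

The window masses are bounded below, so the two $n$-point laws are at total variation distance $O(nN^{-N})$. Take the least $N$ with $N^N\ge n^2$. Then $N\asymp\log n/\log\log n$, and the two-point inequality gives risk at least $cN^{-m}$. ∎
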